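# Difference-in-Differences without a Comparison Group under Stable Additive Effects of Unrestricted Duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study difference-in-differences when every unit may be treated from the first post-baseline period and the effects of treatment may never fade. We assume parallel trends, a bounded scalar treatment that keeps switching, and dynamic effects that are additive, stable over calendar time, and bounded in mean square. The effects are unit-specific and may be arbitrarily related to the treatment path. With $N$ units and $T$ periods, average effects at a fixed horizon are identified up to an error that is exponentially small in $T$. A closed-form estimator attains the rate $N^{-1/2+o(1)}$ when $T/\log N\to\infty$. This condition is necessary if the treatment is binary and all units start treated. Once $T\ge(\log N)^{2\log\log N}$, the estimator is first-order equivalent to an oracle that estimates the trend from the untreated potential outcomes of all units. The results rest on the fact that each unit behaves as a control at the complex zeros of its own treatment path.

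## 1 Introduction

Difference-in-differences (DiD) learns the counterfactual trend of treated units from untreated units. When units move into and out of treatment and past treatments may still matter, the only units that are safely untreated are those never treated so far. Yanagi (2023) develops DiD for such general treatment patterns by summarizing the treatment path into an *effective treatment*. His summary may be misspecified for the treated units. The comparison units, however, must be truly untreated and must form a non-negligible share of the population.

General treatment patterns tend to destroy this comparison group. If each unit is treated with probability at least $\pi$ in each period, the share never treated by period $t$ is at most $(1-\pi)^t$. It is zero if a policy reaches everyone at once and varies afterwards. A common remedy is to assume that effects vanish after a known number of periods, but this requires knowledge of the true effective treatment.

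We show that neither a comparison group nor a limit on the duration of effects is needed if effects are additive across dates and stable over calendar time. Each unit has its own response at every lag, so it has as many unknown coefficients as outcome changes. These coefficients must have bounded second moments, and their dependence on the treatment path is unrestricted. We also assume parallel trends that are linear in covariates, and a bounded scalar treatment with persistent idiosyncratic variation. The law of the treatment is unknown.

Under these assumptions, we obtain three results for the average treatment effect for movers (ATEM) at a fixed horizon.

1. The identified set has width at most $Ce^{-cT}$. The exponential order cannot be improved in general (Theorem 3.2).
2. A weighted least squares estimator attains the rate $N^{-1/2+o(1)}$ whenever $T/\log N\to\infty$ (Theorem 4.1(i)). If the treatment is binary and everyone is treated in the first period, no estimator attains this rate uniformly when $T=O(\log N)$ (Theorem 5.1).
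3. If $T\ge(\log N)^{2\log\log N}$, which is smaller than every power of $N$, the same estimator differs by $o_{\mathbb P}(N^{-1/2})$ from an oracle that fits the trend to the untreated potential outcomes of all $N$ units (Theorem 4.1(ii)).

Thus, to first order, the trend is estimated as precisely as least squares would estimate it had nobody been treated. In a sufficiently long panel, the estimator also remains consistent at horizons growing as a small power of $N$. Never-treated units in the example above disappear at a horizon of order $\log N$.

The source of identification is simple. Write a unit's treatment path as a power series. At any zero of this series inside the unit disc, the corresponding transform of the unit's outcomes is almost free of treatment effects, whatever the unit's response may be. Not-yet-treated periods correspond to zeros at the origin, and these are the only zeros that conventional DiD uses. Switching creates further zeros, whose locations differ across units. The main work is to show that they determine the trend stably and, in the limit, without loss.

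This study builds on the literature on correlated random coefficients, including Chamberlain (1992) and Arellano and Bonhomme (2012). The closest study is de Chaisemartin and D'Haultfœuille (2025), who propose a random coefficients distributed-lag model for DiD with general treatment patterns. Our outcome model is of this type. In that literature, common time effects are learned from directions orthogonal to a unit's regressors. No such direction exists when all lags are included and the unit is treated in the first period. Graham and Powell (2012) allow as many coefficients as periods by using the few units with nearly singular regressors, at a rate slower than $N^{-1/2}$. In our setting, most units become nearly singular as $T$ grows.

Pesaran and Smith (1995) and Chernozhukov et al. (2026) average unit-level regressions in long panels. The latter use ridge regularization under time homogeneity and leave period-specific effects aside. The event study estimators of de Chaisemartin and D'Haultfœuille (2020), like those of Yanagi (2023), do not require additivity, but they need units whose treatment has not yet changed. Borusyak, Jaravel, and Spiess (2024) show that, under staggered adoption with unrestricted effects, effects are not identified once all units are treated.

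Several ingredients come from other fields. The link between zeros of a symbol and exponentially small singular values of Toeplitz matrices is classical (Reichel and Trefethen, 1992). The absence of common zeros is a standard condition in blind channel identification (Xu et al., 1995), and Odlyzko and Poonen (1993) study the zeros of series with coefficients zero and one. Our Lemma B.2 adapts the two-constants theorem of potential theory (Ransford, 1995) to a random zero set. The passage from population to sample follows the small-ball method of Koltchinskii and Mendelson (2015).

Section 2 describes the model. Sections 3 and 4 treat identification and estimation, and Section 5 gives the lower bound on the panel length. All proofs are in the appendices.

## 2 Setup and Effective Treatment

We observe units $i=1,\dots,N$ in periods $t=0,1,\dots,T$. No unit is treated up to period $0$. The outcome is $Y_{it}$, the treatment path is $\boldsymbol D_i=(D_{i1},\dots,D_{iT})\in[-1,1]^T$, and $X_i\in\mathbb R^p$ is a covariate vector that contains a constant. The treatment may be binary, discrete, or continuous. The potential outcome under path $\boldsymbol d$ is $Y_{it}(\boldsymbol d)$, with $Y_{it}=Y_{it}(\boldsymbol D_i)$ and $Y_{i0}=Y_{i0}(0)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The subscript $1{:}t$ selects the first $t$ entries or rows.

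**Assumption 2.1 (Stable additive effects).** For all $t\ge1$ and $\boldsymbol d$,
$$Y_{it}(\boldsymbol d)=Y_{it}(0)+\sum_{k=0}^{t-1}\tau_{ik}\,d_{t-k},$$
where $\mathbb E[\tau_{ik}^2]\le\bar\tau^2$ for every $k$.

The response $\tau_{ik}$ need not decay with the lag $k$, have a known sign, or be smooth in $k$. Units may select into treatment on the basis of their responses.

**Example 1 (Effective treatments).** With a binary treatment, $\tau_{ik}=\tau_i$ gives the *number* specification of Yanagi (2023), in which the count of past treatments is sufficient. Setting $\tau_{ik}=0$ for large $k$ gives limited carryover. If $(\tau_{i0},\dots,\tau_{i,t-1})$ has a nonsingular covariance matrix, no two distinct histories yield the same outcome for all units. The true effective treatment is then the whole history.

**Assumption 2.2 (Switching).** There are an integer $q\ge1$, a constant $\kappa\in(0,1]$, and a $\sigma$-field $\mathcal G_i$ with the following properties.

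(i) Given $\mathcal G_i$, the treatments in periods $1+q,1+2q,\dots$ are independent, and each has conditional variance at least $\kappa^2$.

(ii) $X_i$ and the treatments in all other periods are $\mathcal G_i$-measurable.

The researcher does not need to know $q$, $\kappa$, or $\mathcal G_i$. Stationarity is not required, and $D_{i1}=1$ may hold for every unit.

**Example 2 (Dynamic treatment choice).** For $t\ge2$, let $D_{it}=\mathbf 1\{m_t(D_{i,t-1},X_i,\alpha_i)\ge u_{it}\}$, where $\alpha_i$ is a unit fixed effect. Suppose that the shocks are independent over time and independent of $(D_{i1},X_i,\alpha_i)$, and that all transition probabilities lie in $[\pi,1-\pi]$. Let $\mathcal G_i$ be generated by $(D_{i1},X_i,\alpha_i)$ and the treatments in even periods. By the Markov property, the remaining treatments are conditionally independent and take each value with probability at least $\pi^2$. Hence Assumption 2.2 holds with $q=2$ and $\kappa^2=\pi^2/2$.

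## 3 Identification Analysis

Let $\Delta\boldsymbol Y_i=(Y_{it}-Y_{i,t-1})_{t=1}^T$, and define $\Delta\boldsymbol Y_i(0)$ in the same way. Let $M_i\in\{0,1\}$ be any function of $\boldsymbol D_i$ that indicates the movers of interest. For example, it may indicate a given value of a user-specified effective treatment, or it may equal one for all units.

**Assumption 3.1 (Parallel trends).** For an unrestricted $T\times p$ matrix $\Gamma$ with rows $\gamma_t^\top$,
$$\Delta\boldsymbol Y_i(0)=\Gamma X_i+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid\boldsymbol D_i,X_i]=0.$$

**Assumption 3.2 (Regularity).** $\mathbb E[\varepsilon_i\varepsilon_i^\top\mid\boldsymbol D_i,X_i]\preceq\sigma^2I$, $\|X_i\|\le\bar x$, $\Sigma:=\mathbb E[X_iX_i^\top]\succeq I$, and $\mathbb P(M_i=1)\ge\mu>0$.

Assumption 3.1 is the parallel trends condition of Yanagi (2023) with a linear outcome regression. Linearity is automatic without covariates or with saturated discrete covariates. Assumption 3.2 permits heteroskedasticity and serial correlation, and $\Sigma\succeq I$ is a normalization of a nonsingular $\Sigma$. There is no overlap condition for stayers.

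Throughout, $C$ and $c$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $(\bar\tau,q,\kappa,\sigma,\bar x,\mu)$.

### 3.1 Target parameter

The ATEM at horizon $t$ is
$$\mathrm{ATEM}(t):=\mathbb E[Y_{it}-Y_{it}(0)\mid M_i=1]=\mathbb E\Big[Y_{it}-Y_{i0}-\sum_{s=1}^t\gamma_s^\top X_i\,\Big|\,M_i=1\Big].\tag{3.1}$$
The problem is therefore to recover $\Gamma_{1:t}$.

Put $\beta_{ik}=\tau_{ik}-\tau_{i,k-1}$ with $\tau_{i,-1}=0$, and $\beta_i=(\beta_{i0},\dots,\beta_{i,T-1})^\top$. Let $L_i$ be the lower triangular Toeplitz matrix with first column $\boldsymbol D_i$. Differencing the outcome equation gives
$$\Delta\boldsymbol Y_i=\Gamma X_i+L_i\beta_i+\varepsilon_i,\qquad \mathbb E\|\beta_i\|^2\le4\bar\tau^2T.\tag{3.2}$$

**Remark 1 (Role of the assumptions).** Suppose that $D_{i1}=1$ for all units. Under parallel trends alone, any constant can be moved between the trend and the effects. This remains true under the *once* and *event* specifications of Yanagi (2023), which are not additive. Additivity without a bound on the responses does not help, because $L_i$ is invertible and $L_i\beta_i$ can absorb any trend. Finally, if the treatment never switches off, adding a constant to $\tau_{i0}$ is indistinguishable from a shift in the trend, however large $T$ is.

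### 3.2 Zeros of the treatment path

We identify a vector $v\in\mathbb R^T$ with the polynomial $v(z)=\sum_{s=1}^Tv_sz^{s-1}$. Let $d_i(z)=\sum_{s\ge1}D_{is}z^{s-1}$, where the path is continued beyond $T$ in any way within $[-1,1]$. Then $L_i\beta_i$ lists the first $T$ coefficients of $d_i(z)\beta_i(z)$. If $d_i(z_0)=0$ with $|z_0|<1$, it follows that
$$|\Delta\boldsymbol Y_i(z_0)-\Delta\boldsymbol Y_i(0)(z_0)|\le\frac{|z_0|^T}{1-|z_0|}\sum_k|\beta_{ik}|.$$
For this one linear combination of its outcomes, the unit is as good as untreated.

**Example 3 (A treated unit as a control).** The path $(1,1,0,1,0,1,0,\dots)$ has $d_i(z)=(1+z-z^2)/(1-z^2)$, which vanishes at $z_0=(1-\sqrt5)/2$. Although the unit is treated from the start, treatment changes $\sum_sz_0^{s-1}(Y_{is}-Y_{i,s-1})$ by only $O(T\cdot0.62^T)$ when its responses are bounded. By contrast, staggered adoption in period $g$ gives $d_i(z)=z^{g-1}/(1-z)$, whose zeros all lie at the origin.

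To measure the information in a path, fix $K\ge\max\{T,3\}$ and define, for $\lambda\in\mathbb R^T$,
$$Q_i(\lambda):=\min_{\beta\in\mathbb R^T}\big\{\|\lambda-L_i\beta\|^2+K^{-2}\|\beta\|^2\big\}=\lambda^\top(I+K^2L_iL_i^\top)^{-1}\lambda.$$
This is the part of a trend $\lambda$ that cannot be attributed to responses of size about $K$ or less. A never-treated unit has $Q_i(\lambda)=\|\lambda\|^2\ge\|\lambda_{1:t}\|^2$. Our first main result shows that a typical switching unit satisfies nearly the same inequality.

**Theorem 3.1.** Suppose that Assumption 2.2 holds, and fix $\delta\in(0,1)$. There are constants $C=C(q,\kappa,\delta)$ and $K_0=K_0(q,\kappa,\delta,t)$ such that
$$\mathbb P\big(\|\lambda_{1:t}\|^2>\Lambda\,Q_i(\lambda)\big)\le\delta\qquad\text{for every $\mathcal G_i$-measurable }\lambda\in\mathbb R^T$$
in each of the following cases.

(i) $\Lambda=CtK^{2^{-j}}$, where $j\ge1$ is an integer with $T\ge(2^jt)^{Cj}\log K$.

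(ii) $\Lambda=1+\delta$, where $K\ge K_0$ and $T\ge(\log K)^{2\log\log K}$.

Importantly, the entries of $\lambda$ after period $t$ are unrestricted. Each later period brings its own unknown time effect, and yet later periods identify the earlier trend.

### 3.3 Identification of ATEM

**Theorem 3.2.** Fix $t$, and consider data generating processes that satisfy Assumptions 2.1–3.2 with the same constants.

(i) There are $C_t,c_t>0$ such that, for every $T\ge t$, any two processes with the same distribution of observables have values of $\mathrm{ATEM}(t)$ within $C_te^{-c_tT}$ of each other.

(ii) For any admissible law of $(\boldsymbol D_i,X_i)$ with a binary treatment and $D_{i1}=1$, there are two such processes whose values of $\mathrm{ATEM}(t)$ differ by $\bar\tau2^{-T}$.

Result (ii) shows that point identification can fail for every finite $T$. Result (i) shows that the failure is smaller than $N^{-1/2}$ once $T$ exceeds a multiple of $\log N$.

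## 4 Estimation and Statistical Inference

**Assumption 4.1 (DGP).** The units are independent and identically distributed, $N\to\infty$, and $T^2=o(N)$. The distribution may change with $N$, but the constants in Assumptions 2.1–3.2 do not.

The upper bound on $T$ is harmless, because in a longer panel we can use only the first $\lfloor N^{1/3}\rfloor$ periods. Since the distribution may change with $N$, the rates below are uniform over the model.

### 4.1 Estimation procedure

Let $\mathbb E_N$ denote the sample mean over units, and set $K=N$ from now on.

**Procedure 4.1 (DiD without a comparison group).**

1. For each unit, compute $W_i=(I+N^2L_iL_i^\top)^{-1}$.
2. Estimate the trend by weighted least squares:
$$\widehat\Gamma=\arg\min_\Gamma\ \mathbb E_N\big[(\Delta\boldsymbol Y_i-\Gamma X_i)^\top W_i(\Delta\boldsymbol Y_i-\Gamma X_i)\big].$$
3. With $\widehat w_i=M_i/\mathbb E_N[M_i]$, compute
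$$\widehat{\mathrm{ATEM}}(t)=\mathbb E_N\Big[\widehat w_i\Big(Y_{it}-Y_{i0}-\sum_{s=1}^t\widehat\gamma_s^\top X_i\Big)\Big].$$

Step 2 has the form of the generalized least squares estimator of Swamy (1970), with a very large working variance for the coefficients. We do not assume that the coefficients are independent of the treatment. The procedure requires no lag length, propensity score, or knowledge of $\bar\tau$.

### 4.2 Asymptotic properties

Let $\widehat\Gamma^{\circ}$ be the infeasible least squares coefficient from regressing $\Delta\boldsymbol Y_i(0)$ on $X_i$ over all $N$ units. Let $\widehat{\mathrm{ATEM}}{}^{\circ}(t)$ be the oracle estimator that uses $\widehat\Gamma^\circ$ in Step 3.

**Theorem 4.1.** Suppose that Assumptions 2.1–4.1 hold.

(i) There is a constant $C$ such that, for any integers $t,j\ge1$ that may depend on $N$ and satisfy $T\ge(2^jt)^{Cj}\log N$,
$$\widehat{\mathrm{ATEM}}(t)-\mathrm{ATEM}(t)=O_{\mathbb P}\big(t\,N^{-(1-2^{-j})/2}\big).$$
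In particular, the rate is $N^{-1/2+o(1)}$ if $t$ is fixed and $T/\log N\to\infty$.

(ii) If $t$ is fixed and $T\ge(\log N)^{2\log\log N}$, then $\widehat\Gamma_{1:t}-\widehat\Gamma^\circ_{1:t}$ and $\widehat{\mathrm{ATEM}}(t)-\widehat{\mathrm{ATEM}}{}^\circ(t)$ are $o_{\mathbb P}(N^{-1/2})$. Moreover,
$$\sqrt N\big(\widehat{\mathrm{ATEM}}(t)-\mathrm{ATEM}(t)\big)=\frac1{\sqrt N}\sum_{i=1}^N\psi_i+o_{\mathbb P}(1),$$
where
$$\psi_i=\frac{M_i}{\mathbb E[M_i]}\Big(Y_{it}-Y_{i0}-\sum_{s=1}^t\gamma_s^\top X_i-\mathrm{ATEM}(t)\Big)-\mathbb E[X_i\mid M_i=1]^\top\Sigma^{-1}X_i\sum_{s=1}^t\varepsilon_{is}.$$

With $j=1$, result (i) gives the error $O_{\mathbb P}(tN^{-1/4})$ whenever $T\ge(2t)^C\log N$. The numbers of units and periods needed are thus polynomial in the horizon. In Example 2, observing even one unit never treated by period $t$ requires exponentially many units.

**Remark 2 (Confidence intervals).** Suppose that, in result (ii), the law of $\psi_i$ does not change with $N$ and has positive variance. The estimator is then asymptotically normal. Split the units into a fixed number $G\ge2$ of equal groups and apply Procedure 4.1 to each. The $G$ estimates are independent and have the same normal limit. Their usual $t$ interval with $G-1$ degrees of freedom is therefore asymptotically exact (cf. Ibragimov and Müller, 2010).

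**Remark 3 (Counterfactual paths).** Suppose that $|D_{i1}|$ is bounded away from zero. For fixed $t$, the leading $t\times t$ block $L_{i,t}$ of $L_i$ then has a bounded inverse. By (3.2),
$$\mathbb E_N\big[L_{i,t}^{-1}(\Delta\boldsymbol Y_i-\widehat\Gamma X_i)_{1:t}\big]=\mathbb E_N[(\beta_i)_{1:t}]+\mathbb E_N\big[L_{i,t}^{-1}\{\varepsilon_i-(\widehat\Gamma-\Gamma)X_i\}_{1:t}\big].$$
Under result (ii), the left-hand side estimates $\mathbb E[(\beta_i)_{1:t}]$ at rate $N^{-1/2}$. We thus obtain the same rate for $\mathbb E[Y_{it}(\boldsymbol d)-Y_{it}(0)]$ for every path $\boldsymbol d$, including paths that no unit follows.

**Remark 4 (A design diagnostic).** Our constants are large, and the theorem does not say that a particular short panel is informative. This can be assessed from the treatments and covariates alone. Define the generalized eigenvalue
$$\widehat\Lambda_t:=\sup_{\Gamma\ne0}\frac{\mathbb E_N\|\Gamma_{1:t}X_i\|^2}{\mathbb E_N[Q_i(\Gamma X_i)]}\ \ge1.\tag{4.1}$$
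The proof shows, without using Assumption 2.2, that the estimator differs from the oracle by $O_{\mathbb P}(\{(\widehat\Lambda_t-1)t/N\}^{1/2})$.

## 5 Lower Bound on the Panel Length

Theorem 3.2 might suggest that a large multiple of $\log N$ periods is enough for the parametric rate. This is false for binary treatments, whose paths have no zeros near the positive real axis.

**Theorem 5.1.** Fix $t$ and $a<\infty$, and let $t\le T\le a\log N$. Take any law of $(\boldsymbol D_i,X_i)$ that is admissible under Assumptions 2.2 and 3.2 and has a binary treatment with $D_{i1}=1$. There is $c=c(a,t)>0$ such that, for all large $N$ and every estimator $\widehat\theta$,
$$\sup\ \mathbb P\big(|\widehat\theta-\mathrm{ATEM}(t)|\ge N^{-1/2+c}\big)\ge\frac14.$$
The supremum is over IID processes with this law of $(\boldsymbol D_i,X_i)$ that satisfy Assumptions 2.1–3.2.

For these designs, Theorems 4.1 and 5.1 show that the rate $N^{-1/2+o(1)}$ is uniformly attainable **if and only if** $T/\log N\to\infty$. We do not determine the smallest $T$ that gives oracle equivalence. It grows faster than $\log N$ and is at most $(\log N)^{2\log\log N}$.

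## Appendix A: Proofs

For $|z|<1$, write $n(z):=1/(1-|z|^2)$. By the Cauchy–Schwarz inequality, $|v(z)|\le\|v\|\sqrt{n(z)}$ for every polynomial $v$.

### A.1 Proof of Theorem 3.1

Condition on $\mathcal G_i$, so that $\lambda$ is fixed, and drop the index $i$. Continue the path beyond $T$ with independent symmetric signs. Then $d(z)$ is a random series of the form considered in Appendix B. Constants in this proof depend only on $(q,\kappa,\delta)$.

If $\lambda_{1:t}=0$, there is nothing to prove. Otherwise, we can rescale $\lambda$ so that $\|\lambda_{1:t}\|^2=\Lambda$. It therefore suffices to show that
$$\mathbb P(Q(\lambda)\le1)\ge\delta\quad\Longrightarrow\quad\|\lambda_{1:t}\|^2<\Lambda.$$

Assume the left-hand side. Let $\beta$ be the minimizer in $Q(\lambda)$ and put $v=\lambda-L\beta$. On $\{Q(\lambda)\le1\}$, we have $\|v\|\le1$ and $\|\beta\|\le K$. Since this event is nonempty, $\|\lambda\|\le1+TK\le K^3$.

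Define $R\in(0,1)$ by $n(R)=T/(10\log K)$, which exceeds one in both cases. Then $R^T\le K^{-5}$ and $1/(1-R)\le2n(R)\le K$. The first $T$ coefficients of $d\beta$ are those of $\lambda-v$. On $\{Q(\lambda)\le1\}$, every coefficient of $d\beta$ is at most $\sqrt TK\le K^{3/2}$ in absolute value. On this event, therefore,
$$|\lambda(z)-v(z)-d(z)\beta(z)|\le1/K\qquad\text{for }|z|\le R.\tag{A.1}$$

**Result (i).** On $\{Q(\lambda)\le1\}$, (A.1) gives $|\lambda(z)|<2\sqrt{n(z)}$ at each zero of $d$ in $|z|\le R$. Apply Lemma B.2 with $\varphi\equiv2$, $H=K^3$, $n(w)=2t$, and $j+3$ in place of $j$. Its condition on $n(R)$ follows from $T\ge(2^jt)^{Cj}\log K$ when $C$ is large. We obtain
$$|\lambda(w)|^2\le Ch(w)K^{2^{-j}}.$$
Average over the circle $n(w)=2t$ and use Parseval's identity and (B.1). Since $|w|^{2(s-1)}\ge1/2$ for $s\le t$, this gives $\|\lambda_{1:t}\|^2<CtK^{2^{-j}}$.

**Result (ii).** Let $\eta\in(0,1/2)$, to be chosen at the end. No constant $C$ below depends on $\eta$.

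*Step 1: a range of lags on which the residual is small.* Let $C_1\ge1$ be the constant of Lemma B.2 for events of probability at least $\delta/2$. Define
$$m_0=1,\qquad n_l=m_l/\eta^2,\qquad m_{l+1}=\big\lceil2\log(1/\eta)\,(C_1n_l^2)^{1/\eta}\big\rceil,\qquad J=\lceil2/(\delta\eta^2)\rceil.$$
Call block $l$ *heavy* if the coefficients of $z^s$ in $v$ with $m_l\le s<m_{l+1}$ have norm greater than $\eta$. When $\|v\|\le1$, at most $\eta^{-2}$ blocks are heavy. Thus, for some $l<J$, the probability that $Q(\lambda)\le1$ and block $l$ is heavy is at most $1/(J\eta^2)\le\delta/2$.

Fix this $l$. The event $\mathcal E$ that $Q(\lambda)\le1$ and block $l$ is not heavy has probability at least $\delta/2$. On $\mathcal E$, splitting $v$ into the terms before, within, and after the block gives
$$|v(z)|\le\sqrt{m_l}+\eta\sqrt{n(z)}+|z|^{m_{l+1}}\sqrt{n(z)}.$$

*Step 2: an improved bound for $\lambda$ on one circle.* Let $K>1/\eta$. By (A.1), the hypothesis of Lemma B.2 on the zeros holds on $\mathcal E$ with
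$$\varphi(z)=\sqrt{m_l/n(z)}+2\eta+|z|^{m_{l+1}}.$$
Take $H=K^3$, $\varphi_0=2\eta$, $n(w)=n_l$, and $j=\lceil\log_2\log K\rceil$. Then $(H/\varphi_0)^{2^{-j}}\le e^4$. Since $n_l\le n_J$, and $n_J$ does not depend on $K$,
$$\log\big\{2^{j^2}(C_1n_l)^{3j}\cdot10\log K\big\}=\frac{(\log\log K)^2}{\log2}+O(\log\log K).$$
This is below $2(\log\log K)^2$ for large $K$, so the lemma's condition on $n(R)$ holds.

Let $\zeta$ be the random point given by the lemma. By Jensen's inequality, $\mathbb E\sqrt{m_l/n(\zeta)}\le\eta$. By Markov's inequality, $n(\zeta)\le(C_1n_l^2)^{1/\eta}$ with probability at least $1-\eta$. In that case, $|\zeta|^{m_{l+1}}\le\exp\{-m_{l+1}/(2n(\zeta))\}\le\eta$. Hence $\mathbb E\varphi(\zeta)\le5\eta$, and $|\lambda(w)|\le C\eta\sqrt{h(w)}$ whenever $n(w)=n_l$.

Write $\oint$ for the average over this circle, whose radius lies in $[3/4,R]$. By (B.1), (A.1), and $\eta\sqrt{n_l}\ge1$, we have on $\mathcal E$
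$$\oint|d\beta|\le\oint|\lambda|+2\le C\eta\sqrt{n_l}.\tag{A.2}$$

*Step 3: division by the treatment path.* By Lemma B.1 and Fubini's theorem, some realization in $\mathcal E$ satisfies $\oint\log^+(\sqrt{n_l}/|d|)\le C$. Fix this realization. For $|z|=1/2$, the Poisson kernel $P_z$ of the circle is at most $5$. Since $\log|\beta|$ is subharmonic, Jensen's inequality and (A.2) give
$$\log|\beta(z)|\le\oint P_z\log\frac{|d\beta|}{\sqrt{n_l}}+\oint P_z\log^+\frac{\sqrt{n_l}}{|d|}\le\log\eta+C.$$
Because $|d|\le2$ on $|z|=1/2$, we have $|d\beta|\le C\eta$ there. By Parseval's identity, the first $t$ coefficients of $d\beta$ have norm at most $C2^t\eta$. These coefficients are $(\lambda-v)_{1:t}$, so
$$\|\lambda_{1:t}\|\le1+C2^t\eta.$$
Choose $\eta$ so that the square of the right-hand side is below $1+\delta$, and then choose $K_0$. ∎

### A.2 Proof of Theorem 3.2

**Result (i).** Let $\Gamma$ be the difference between the two trend matrices. The two processes have the same $\mathbb E[\Delta\boldsymbol Y_i\mid\boldsymbol D_i,X_i]$. By (3.2), $\Gamma X_i=L_ib_i$, where $b_i$ is a difference of the two conditional means of $\beta_i$. Hence
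$$\mathbb E[Q_i(\Gamma X_i)]\le K^{-2}\mathbb E\|b_i\|^2\le16\bar\tau^2TK^{-2}.$$

Apply Theorem 3.1(i) with $\delta=1/(8\bar x^2)$, $j=1$, and $K=\exp\{T/(2t)^C\}$. We have $K\ge\max\{T,3\}$ once $T$ exceeds a threshold depending on $t$. Lemma B.3 then gives
$$\|\Gamma_{1:t}\|^2\le\mathbb E\|\Gamma_{1:t}X_i\|^2\le CtK^{1/2}\cdot TK^{-2}\le CtK^{-1/2}.$$
By (3.1), the two ATEMs differ by at most $\bar x\sqrt t\,\|\Gamma_{1:t}\|\le CtK^{-1/4}$. Smaller values of $T$ are covered by enlarging $C_t$, since $|\mathrm{ATEM}(t)|\le t\bar\tau/\sqrt\mu$.

**Result (ii).** Start from a process with no treatment effects. The coefficients $b_k$ of $1/d_i(z)$ satisfy $b_0=1$ and $|b_k|\le\sum_{l<k}|b_l|$, so $\sum_{k<T}|b_k|\le2^T$. Let $\theta=\bar\tau2^{-T}$, and define a second process by $\beta_{ik}=\theta b_k$. Then $|\tau_{ik}|\le\bar\tau$ and $L_i\beta_i=(\theta,0,\dots,0)^\top$. The realized effect is therefore $\theta$ in every period $t\ge1$. Lowering $Y_{it}(0)$ by $\theta$ for all $t\ge1$ preserves the assumptions and leaves the observables unchanged. ∎

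### A.3 Proof of Theorem 4.1

We work on the event that $\widehat\Sigma:=\mathbb E_N[X_iX_i^\top]\succeq I/2$ and $\mathbb E_N[M_i]\ge\mu/2$. Its probability tends to one. On this event, the criterion in Procedure 4.1 is strictly convex.

*Step 1: comparison with the oracle.* Let $A$ be a $T\times p$ matrix whose rows after the $t$-th are zero. It may depend on the treatments and covariates. Write $\langle A,\Gamma\rangle=\operatorname{tr}(A^\top\Gamma)$. Let $F$ solve $\mathbb E_N[W_iFX_iX_i^\top]=A$, and put
$$a_i=W_iFX_i,\qquad a_i^\circ=A\widehat\Sigma^{-1}X_i.$$
Then $\mathbb E_N[a_iX_i^\top]=\mathbb E_N[a_i^\circ X_i^\top]=A$. The normal equations give $\langle A,\widehat\Gamma\rangle=\mathbb E_N[a_i^\top\Delta\boldsymbol Y_i]$ and $\langle A,\widehat\Gamma^\circ\rangle=\mathbb E_N[a_i^{\circ\top}\Delta\boldsymbol Y_i(0)]$. By (3.2),
$$\langle A,\widehat\Gamma-\widehat\Gamma^\circ\rangle=\mathbb E_N[(a_i-a_i^\circ)^\top\varepsilon_i]+\mathbb E_N[a_i^\top L_i\beta_i].\tag{A.3}$$

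Define $V=\mathbb E_N[a_i^\top W_i^{-1}a_i]=\mathbb E_N[Q_i(FX_i)]$ and $V^\circ=\mathbb E_N\|a_i^\circ\|^2\le2\|A\|^2$. By the Cauchy–Schwarz inequality and (4.1),
$$V=\langle A,F\rangle=\mathbb E_N[a_i^{\circ\top}FX_i]\le(V^\circ\widehat\Lambda_tV)^{1/2},$$
so $V\le\widehat\Lambda_tV^\circ$. Also, $\mathbb E_N[a_i^\top a_i^\circ]=\operatorname{tr}(A\widehat\Sigma^{-1}A^\top)=V^\circ$. It follows that
$$\mathbb E_N\|a_i-a_i^\circ\|^2+N^2\,\mathbb E_N\|L_i^\top a_i\|^2=V-V^\circ\le2(\widehat\Lambda_t-1)\|A\|^2.$$

Given all treatments and covariates, the first term in (A.3) has mean zero and variance at most $\sigma^2(V-V^\circ)/N$. The second term is at most $N^{-1}\{(V-V^\circ)\,\mathbb E_N\|\beta_i\|^2\}^{1/2}$ in absolute value, and $\mathbb E_N\|\beta_i\|^2=O_{\mathbb P}(T)$. Since $T\le N$ eventually,
$$\langle A,\widehat\Gamma-\widehat\Gamma^\circ\rangle=O_{\mathbb P}\Big(\|A\|\sqrt{(\widehat\Lambda_t-1)/N}\Big).\tag{A.4}$$

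*Step 2: bounding $\widehat\Lambda_t$.* Fix $\delta\le1/(8\bar x^2)$, and let $\Lambda$ be given by the relevant case of Theorem 3.1. For each $\Gamma$, the set
$$\big\{(\boldsymbol D_i,X_i):\ \|\Gamma_{1:t}X_i\|^2-\Lambda Q_i(\Gamma X_i)>0\big\}$$
has probability at most $\delta$. The defining expression is a quadratic form in $\Gamma$. These sets are therefore positivity sets of functions from a vector space of dimension at most $(Tp)^2$, and their VC dimension is at most $(Tp)^2$.

For a class of VC dimension $\nu$, sample frequencies are uniformly within $O_{\mathbb P}(\sqrt{\nu/N})$ of the probabilities. Since $T^2=o(N)$ and $p\le\bar x^2$, all the sample frequencies are at most $2\delta$ with probability tending to one. Applying Lemma B.3 to the empirical distribution gives, with probability tending to one,
$$\widehat\Lambda_t\le\Lambda/(1-4\delta\bar x^2).\tag{A.5}$$

**Result (i).** Let each of the first $t$ rows of $A$ equal $\widehat m^\top$, where $\widehat m=\mathbb E_N[\widehat w_iX_i]$. Then $\|A\|\le\bar x\sqrt t$. By (A.4) and (A.5), the estimator differs from the oracle by $O_{\mathbb P}(tN^{-(1-2^{-j})/2})$.

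Put $Z_i=Y_{it}-Y_{i0}-\sum_{s\le t}\gamma_s^\top X_i$, so that $\mathbb E[Z_i^2]\le Ct^2$. The oracle satisfies
$$\widehat{\mathrm{ATEM}}{}^\circ(t)-\mathrm{ATEM}(t)=\frac{\mathbb E_N[M_i\{Z_i-\mathrm{ATEM}(t)\}]}{\mathbb E_N[M_i]}-\widehat m^\top\widehat\Sigma^{-1}\mathbb E_N\Big[X_i\sum_{s\le t}\varepsilon_{is}\Big].\tag{A.6}$$
The variables $M_i\{Z_i-\mathrm{ATEM}(t)\}$ and $X_i\sum_{s\le t}\varepsilon_{is}$ have mean zero and second moments at most $Ct^2$. Hence (A.6) is $O_{\mathbb P}(t/\sqrt N)$, which proves the bound. For the last claim, let $j\to\infty$ sufficiently slowly.

**Result (ii).** Now (A.5) holds with $\Lambda=1+\delta$ for every small $\delta$, so $\widehat\Lambda_t\to1$ in probability. Both equivalence claims follow from (A.4). In (A.6), replacing $\mathbb E_N[M_i]$, $\widehat m$, and $\widehat\Sigma$ by their population values changes the expression by $o_{\mathbb P}(N^{-1/2})$. This gives the influence function representation. ∎

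### A.4 Proof of Theorem 5.1

We construct a trend that every binary path can imitate to within $O(N^{-1/2})$. The constants $C$ and $c$ here depend only on $(a,t)$. Choose $0<r_1<r_2<1$ with $a\log(1/r_1)\le1/8$, and put $r_0=(1-r_2)^2/2$. Let $d$ be any polynomial with coefficients in $\{0,1\}$ and $d(0)=1$.

*Step 1: a polynomial that is small near the zeros.* We have $d\ge1$ on $[0,r_2]$ and $|d'|\le(1-r_2)^{-2}$ on $|z|\le r_2$. Every zero of $d$ in $|z|\le r_2$ is thus at distance at least $2r_0$ from $[0,\infty)$. The closed discs of radius $r_0$ around these zeros lie in
$$S=\{z:\ |z|\le1,\ \operatorname{dist}(z,[0,\infty))\ge r_0\}.$$
This compact set omits the origin and has a connected complement. By Runge's theorem, there is a polynomial $f$ with $|f(z)+z^{-t}|\le1/2$ on $S$. Since $S$ is symmetric about the real axis, we may take $f$ to have real coefficients.

Let $g=1+z^tf$, so that $|g|\le1/2$ on $S$, and let $G=\max_{|z|\le1}|g|\ge1$. For a small $c_0>0$, define
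$$k=\Big\lfloor\frac{\log N}{8\log(2G)}\Big\rfloor,\qquad\theta=c_02^kN^{-1/2},\qquad\lambda=\theta g^k.$$
The polynomial $\lambda$ does not depend on $d$, and its first $t$ coefficients are $(\theta,0,\dots,0)$.

*Step 2: division with a small remainder.* Let $P$ be the real monic polynomial whose roots are the zeros of $d$ in $|z|\le r_2$, with multiplicity. Jensen's formula on the circle of radius $(1+r_2)/2$ gives $\deg P\le C$. The maximum principle on the same circle gives $|d/P|\le C$ inside it. The function $d/P$ has no zeros in $|z|\le r_2$ and has modulus at least one at the origin. Harnack's inequality then gives $|d/P|\ge c$ on $|z|\le r_1$.

Let $v$ be the remainder of $\lambda$ on division by $P$. By Hermite's formula,
$$v(z)=\frac1{2\pi\mathrm i}\int\frac{\lambda(\zeta)}{P(\zeta)}\,\frac{P(\zeta)-P(z)}{\zeta-z}\,d\zeta,$$
where the integral is over the boundary of the union of the discs in Step 1. This boundary has length at most $C$, and on it $|P|\ge r_0^{\deg P}$ and $|\lambda|\le\theta2^{-k}$. Hence
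$$\|v\|\le\max_{|z|\le1}|v(z)|\le Cc_0N^{-1/2}.$$

Since $|P|\ge c$ on the unit circle, the polynomial $(\lambda-v)/P$ is bounded by $C\theta G^k$ on the unit disc. Thus $b=(\lambda-v)/d$ is analytic and bounded by $C\theta G^k$ on $|z|\le r_1$. Cauchy's estimates give
$$\sum_{s<T}|b_s|\le C\theta G^kr_1^{-T}\le Cc_0N^{-1/4}.$$
Choose $c_0$ so that $\|v\|\le\sigma N^{-1/2}$ and $\sum_{s<T}|b_s|\le\bar\tau$ for every $d$.

*Step 3: two hypotheses.* Let $Y_{i0}=0$, and let $\varepsilon_i\sim\mathrm{Normal}(0,\sigma^2I)$ be independent of $(\boldsymbol D_i,X_i)$. Under the first hypothesis, the trend and the effects are zero. Under the second, $\Gamma X_i$ lists the first $T$ coefficients of $-\lambda$, and $\beta_i$ lists those of the series $b$ associated with the path of unit $i$. Both hypotheses satisfy the assumptions.

Under the second hypothesis, the conditional mean of $\Delta\boldsymbol Y_i$ lists the first $T$ coefficients of $-v$. The Kullback–Leibler divergence between the two samples is therefore at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

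The ATEM is zero under the first hypothesis. Under the second, it is at least $\theta-\sigma\sqrt{t/N}\ge\theta/2$ for large $N$. Every estimator thus errs by at least $\theta/4$ with probability at least $1/4$ under one of the two. Finally, $\theta/4\ge N^{-1/2+c}$ for large $N$. ∎

## Appendix B: Lemmas

In Lemmas B.1 and B.2, $d(z)=\sum_{s\ge0}d_sz^s$ has independent coefficients in $[-1,1]$, with $\operatorname{Var}(d_{qk})\ge\kappa^2$ for all $k\ge1$. Let $h(z)=\mathbb E|d(z)|^2$. The triangle inequality and Parseval's identity give
$$h(z)\le4n(z)^2,\qquad\frac1{2\pi}\int_0^{2\pi}h(re^{\mathrm i\omega})\,d\omega\le n(r).\tag{B.1}$$

**Lemma B.1.** There is $C=C(q,\kappa)$ such that, for $0<|z|<1$,
$$\mathbb E\log^+\frac{\sqrt{n(z)}}{|d(z)|}\le C\Big(1+\log\frac1{|z|}\Big).$$

*Proof.* For $x\in\mathbb C$, let $x'$ be the nearest point of $[-1,1]$. Then
$$\kappa^2\le\mathbb E(d_{qk}-x')^2\le\kappa^2/4+4\,\mathbb P(|d_{qk}-x|>\kappa/2).$$
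Hence $d_{qk}$ lies in any given disc of radius $\kappa/2$ with probability at most $1-3\kappa^2/16$.

Let $m$ be the least positive integer with $\vartheta:=|z|^{qm}\le\kappa/16$. Then $\vartheta\ge|z|^q\kappa/16$. Condition on all coefficients except $\xi_l=d_{qml}$ for $l\ge1$, and write $d(z)=b+\sum_lz^{qml}\xi_l$. If $|d(z)|\le\vartheta^k\kappa/4$, then for every $l\le k$,
$$\Big|b+\sum_{l'\le l}z^{qml'}\xi_{l'}\Big|\le\frac{\vartheta^k\kappa}4+\frac{\vartheta^{l+1}}{1-\vartheta}\le\frac{\vartheta^l\kappa}2.$$
Given $\xi_1,\dots,\xi_{l-1}$, this confines $\xi_l$ to a disc of radius $\kappa/2$. The event therefore has probability at most $(1-3\kappa^2/16)^k$. Consequently,
$$\mathbb P(|d(z)|\le e^{-y})\le C\exp\Big\{-\frac{cy}{1+\log(1/|z|)}\Big\},\qquad y\ge0.\tag{B.2}$$
For $|z|\le1/2$, we have $n(z)\le4/3$, and the lemma follows by integration.

Now let $|z|>1/2$ and write $n=n(z)$. The real or the imaginary part of $d(z)$ has variance at least $\frac{\kappa^2}2\sum_{k\ge1}|z|^{2qk}\ge cn$. It is a sum of independent terms bounded by one. The Berry–Esseen theorem gives
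$$\mathbb P(|d(z)|\le x\sqrt n)\le C(x+n^{-1/2}).$$
For $1/n\le x\le1$, this is at most $C\sqrt x$. For $x<1/n$, we have $x\sqrt n\le\sqrt x$, so (B.2) bounds the probability by $Cx^c$. Integrating against $dx/x$ over $(0,1)$ completes the proof. ∎

The next lemma shows that a fixed polynomial that is small at the zeros of a positive fraction of paths cannot be large elsewhere in the interior of the disc.

**Lemma B.2.** Let $\mathcal E$ be an event with $\mathbb P(\mathcal E)\ge\delta$, and let $0<R<1$. Let $\varphi\ge\varphi_0>0$ be continuous on $|z|\le R$. Let $\lambda$ be a nonrandom polynomial with $\|\lambda\|\le H$, where $H\ge\varphi_0$. Suppose that, on $\mathcal E$, every zero $z$ of $d$ with $|z|\le R$ satisfies $|\lambda(z)|<\sqrt{n(z)}\,\varphi(z)$.

There is $C=C(q,\kappa,\delta)\ge1$ with the following property. If $|w|\ge1/2$, $j\ge1$ is an integer, and $n(R)\ge2^{j^2}(Cn(w))^{3j}$, then there is a random point $\zeta$ with $|\zeta|\le R$ such that
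$$|\lambda(w)|\le C\sqrt{h(w)}\;\mathbb E[\varphi(\zeta)]\,(H/\varphi_0)^{2^{-j}},$$
$$\mathbb E[1/n(\zeta)]\le1/n(w),\qquad\mathbb E[\log n(\zeta)]\le\log(Cn(w)^2).$$

*Proof.* *Step 1: a supermartingale.* For $0<|z|<1$, define
$$U(z)=\mathbb E[\log|d(z)|\mid\mathcal E]+C_0\Big(1+\log\frac1{|z|}\Big).$$
By Lemma B.1 and Jensen's inequality, we can choose $C_0$ so that
$$U(z)\ge\tfrac12\log n(z)\ \text{ for all }z,\qquad e^{2U(z)}\le Ch(z)\ \text{ for }|z|\ge1/2.\tag{B.3}$$

Let $B$ be a planar Brownian motion started at $w$ and independent of $d$. Let $\rho$ be the first time at which $|\lambda(B)|\le\sqrt{n(B)}\,\varphi(B)$ or $|B|=R$. Put $\zeta=B_\rho$.

If $\rho>0$, the stopped motion stays in the compact set $\{|z|\le R:|\lambda|\ge\sqrt n\,\varphi\}$. For each realization in $\mathcal E$, $d$ has no zeros in this set, so $\log|d(B_{s\wedge\rho})|$ is a bounded martingale. The process $\log(1/|B_{s\wedge\rho}|)$ is a nonnegative local martingale and hence a supermartingale.

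We may average over $\mathcal E$ by Fubini's theorem, because $\log|d|\le\log\{1/(1-R)\}$ on $|z|\le R$. Thus $U(B_{s\wedge\rho})$ satisfies the supermartingale inequality between any two ordered stopping times. This is trivial if $\rho=0$. The process $1/n(B)=1-|B|^2$, stopped at $\rho$, is also a supermartingale. Together with (B.1) and (B.3), these facts give the two bounds on $n(\zeta)$.

*Step 2: the motion rarely reaches radius $R$.* For real $k\ge k_0:=\frac12\log(2n(w))$, let $\rho_k$ be the first time at which $n(B)=e^{2k}$. Put $p(k)=\mathbb P(\rho_k\le\rho)$.

The point $B_{\rho_k}$ lies on a circle of some radius $r$. Its density relative to the uniform distribution on that circle is at most $(r+|w|)/(r-|w|)\le8n(w)$. By (B.1) and (B.3), $\mathbb E\,e^{2U(B_{\rho_k})}\le Cn(w)e^{2k}$. Jensen's inequality, conditional on $\{\rho_k\le\rho\}$, gives
$$\mathbb E\big[(U(B_{\rho_k})-k)\mathbf 1\{\rho_k\le\rho\}\big]\le\tfrac12p(k)\log\frac{Cn(w)}{p(k)}.\tag{B.4}$$

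For $k'>k$, let $\zeta'=B_{\rho_{k'}\wedge\rho}$. By (B.3) and $\log y\le y$,
$$U(\zeta')-k\ge(k'-k)\mathbf 1\{\rho_{k'}\le\rho\}-\frac{e^{2k}}{2n(\zeta')}.$$
Take expectations over $\{\rho_k\le\rho\}$. By Step 1, the left-hand side contributes at most the bound in (B.4), and the subtracted term contributes at most $p(k)/2$. With $A=Cn(w)\ge e$, we obtain
$$(k'-k)\,p(k')\le\tfrac12p(k)\log\frac A{p(k)}.$$

The function $x\log(A/x)$ is increasing on $(0,1]$. Hence $p(k)\le2^{-l}$ implies $p(k+\log(A2^l))\le2^{-l-1}$. Start from $p(k_0)\le1$ and apply this for $l=0,\dots,j-1$. We reach a level $k$ with $p(k)\le2^{-j}$ and
$$e^{2k}=2n(w)A^{2j}2^{j(j-1)}\le n(R).$$
Therefore $\mathbb P(|\zeta|=R)\le2^{-j}$.

*Step 3: the bound on $\lambda$.* If $|\zeta|<R$, then $|\lambda(\zeta)|\le\sqrt{n(\zeta)}\,\varphi(\zeta)$. In all cases, $|\lambda(\zeta)|\le\sqrt{n(\zeta)}\,\varphi(\zeta)\,H/\varphi_0$. Since $\log|\lambda|$ is subharmonic,
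$$\log|\lambda(w)|\le\tfrac12\mathbb E\log n(\zeta)+\mathbb E\log\varphi(\zeta)+2^{-j}\log(H/\varphi_0).$$
The first term is at most $U(w)\le\frac12\log(Ch(w))$, and the second is at most $\log\mathbb E\varphi(\zeta)$. ∎

**Lemma B.3.** Consider any distribution of $(\boldsymbol D_i,X_i)$ with $\|X_i\|\le\bar x$ and $\mathbb E[X_iX_i^\top]\succeq I/2$. If $\mathbb P(\|\Gamma_{1:t}X_i\|^2>\Lambda Q_i(\Gamma X_i))\le2\delta$, then
$$(1-4\delta\bar x^2)\,\mathbb E\|\Gamma_{1:t}X_i\|^2\le\Lambda\,\mathbb E[Q_i(\Gamma X_i)].$$

*Proof.* Splitting the expectation according to the stated event gives
$$\mathbb E\|\Gamma_{1:t}X_i\|^2\le\Lambda\,\mathbb E[Q_i(\Gamma X_i)]+2\delta\bar x^2\|\Gamma_{1:t}\|^2.$$
The claim follows from $\|\Gamma_{1:t}\|^2\le2\,\mathbb E\|\Gamma_{1:t}X_i\|^2$. ∎
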